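# Human-Powered Categorization Beyond Trees: Approximation Schemes for Hierarchies with an Excluded Minor

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to categorize objects with multiple-choice questions when a category may have several parents, so that the hierarchy is a rooted directed acyclic graph (DAG). Workers are assumed to answer correctly and to pick the first option that applies. Approximation schemes were known for trees, while the general guarantee for DAGs was logarithmic. We give a polynomial time approximation scheme (PTAS), for both the expected and the worst-case number of questions, on every class of hierarchies that excludes a fixed minor. This covers planar hierarchies and those of bounded treewidth, and any fixed number of such hierarchies may be used together. On unrestricted DAGs, we prove that no constant factor is achievable in polynomial time unless FPT = W[1]. Under this assumption, a minor-closed class therefore admits a PTAS exactly when it is not the class of all graphs. The scheme extends to an unknown category distribution that is learned online. For yes-or-no questions, we obtain a PTAS when a fixed minor is excluded and the out-degree is bounded, and a PTAS for the expected cost when the treewidth is bounded and the degrees are arbitrary.

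## 1. Introduction

Large collections of images and products are often labeled by crowd workers, who are paid per question. A worker cannot scan thousands of categories at once, so the requester uses a hierarchy and narrows down the answer step by step. Wu, Li and Li (2016) modeled this process as the construction of a decision tree of minimum expected cost. They gave an approximation scheme and an online learning algorithm for the case where the hierarchy is a tree.

Consider, however, an archivist who sorts photographs by location. She files "Istanbul" under both "Europe" and "Asia". When a worker says that a photograph belongs to "Europe", part of "Asia" remains possible. After many such answers, the remaining candidates no longer form a subtree. They form an intersection of many overlapping sets, with many others removed, and the dynamic programs for trees do not apply.

**Motivating Applications:** The same difficulty appears in the following settings.

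*Image Classification:* The ImageNet hierarchy used by Cong et al. (2022) is a DAG. Their guarantee is a constant factor on trees but $O(\log n)$ on DAGs.

*Faceted Catalogs:* A shop may classify its products by type, by brand and by origin. Each facet has its own hierarchy. Since the facets are correlated, a good plan moves back and forth between them.

This leads to our question: *on which hierarchies can a nearly optimal plan of questions be computed in polynomial time?* We answer it for every minor-closed class.

**Our Contributions:**

- (Section 3.1) On unrestricted DAGs, the problem has no polynomial time constant-factor approximation unless FPT = W[1].
- (Section 3.2) If the hierarchy excludes a fixed minor, every strategy can be changed so that all it has learned is always equivalent to $O(1/\epsilon)$ elementary facts. The number of questions grows by a factor of at most $1+\epsilon$ on every target.
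- (Section 3.3) This gives a PTAS for the expected and the worst-case cost, on any fixed number of such hierarchies. It extends to any fixed number of questions per phase (Appendix F).
- (Section 3.4) For yes-or-no questions, the same PTAS applies if the out-degree is also bounded. A different PTAS minimizes the expected cost on a hierarchy of bounded treewidth and arbitrary degrees.
- (Section 4) With a fixed excluded minor, a polynomial time online algorithm comes within a factor $1+\epsilon$ of the best decision tree in hindsight, up to an additive term independent of the number of objects.

The results are theoretical, and the exponents in the running times are large.

## 2. Framework

### 2.1. Hierarchies and Questions

A *hierarchy* $\mathcal H=(V,E)$ is a DAG with a root that reaches every node. The children of each node are listed in a given order. We write $\mathcal H_u$ for the set of nodes reachable from $u$, including $u$.

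**Definition 1 (Questions).** Let $x$ be the target category. The *multiple-choice question* at a node $u$ has the answer

- "none of the above", if $x\notin\mathcal H_u$;
- "$u$ itself", if $x=u$;
- the first child $v$ of $u$ with $x\in\mathcal H_v$, otherwise.

The *yes-or-no question* at $u$ reveals only whether $x\in\mathcal H_u$.

Questions are multiple-choice unless stated otherwise. On a tree this is the model of Wu et al. (2016), because a question at a leaf reveals no more than one at its parent.

**Definition 2 (Minor Density).** For an integer $d\ge1$, a hierarchy has *minor density at most $d$* if every simple minor of its underlying undirected graph has at most $d$ times as many edges as vertices.

We may take $d=1$ for trees, $d=3$ for planar graphs, and $d=w$ for treewidth $w$. If $K_h$ is excluded as a minor, we may take $d=O(h\sqrt{\log h})$ (Kostochka, 1984; Thomason, 1984).

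### 2.2. Adaptive Strategies and Decision Trees

An instance consists of hierarchies $\mathcal H^1,\dots,\mathcal H^g$, an explicitly listed set $X\subseteq V^1\times\dots\times V^g$ of at least two possible targets, and a distribution $\Pr$ on $X$. A question in $\mathcal H^i$ concerns the $i$-th coordinate of the target. The basic case is $g=1$ and $X=V$. Let $n$ be $|X|$ plus the total number of nodes.

A *decision tree* $\mathcal D$ has a question at each internal node and a branch for each possible answer. The *candidate set* $C_v$ of a node $v$ consists of the targets that lead to $v$. Every leaf has one candidate, and $\mathsf{dep}_{\mathcal D}(x)$ is the number of questions asked on target $x$. We delete empty branches and questions that do not split their candidate set. Thus a decision tree has fewer than $n$ internal nodes.

**Problem 1 (Min-cost Decision Tree, MDT).** Find a decision tree minimizing the *expected cost* $\sum_x\Pr(x)\,\mathsf{dep}_{\mathcal D}(x)$. In the *worst-case* version, minimize $\max_x\mathsf{dep}_{\mathcal D}(x)$.

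## 3. Decision Tree Construction

We first show that the hierarchy must be restricted. We then state the structural theorem and the schemes.

### 3.1. Hardness

**Theorem 1.** *Unless FPT = W[1], MDT on one unrestricted hierarchy has no polynomial time constant-factor approximation. For the expected cost, this holds with $X=V$ and $\Pr$ uniform on the leaves. For the worst-case cost, it holds with $X$ the set of leaves.*

The proof is in Appendix A.

### 3.2. Simple Decision Trees

**Definition 3 (Facts).** A *block with anchor $u$* is either $\mathcal H_u$, or a set $\mathcal H_{v_1}\cup\dots\cup\mathcal H_{v_j}$, where $v_1,\dots,v_j$ are the first $j\ge1$ children of $u$. A *positive fact* states that the target lies in some $\mathcal H_v$. A *negative fact* states that it lies outside some block.

Each answer is equivalent to at most one positive fact together with at most one negative fact. There are $O(n^2)$ facts in total.

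**Definition 4 (Simple Trees).** A subset of $X$ is *$\ell$-simple* if it is exactly the set of targets satisfying some list of at most $\ell$ facts. A decision tree is *$\ell$-simple* if all its candidate sets are.

**Theorem 2.** *Suppose each of the $g$ hierarchies has minor density at most $d$, and let $0<\epsilon\le1$. There is an $\ell=O(gd^{10}/\epsilon)$ such that, for every decision tree $\mathcal D$, some $\ell$-simple decision tree $\mathcal D'$ satisfies*
$$\mathsf{dep}_{\mathcal D'}(x)\le(1+\epsilon)\,\mathsf{dep}_{\mathcal D}(x)\qquad\text{for all }x\in X.$$

**Intuition:** However many facts have accumulated, a constant number of extra questions makes a constant fraction of them redundant.

For positive facts, we find a few nodes that each lie below many known ancestors of the target. One of these nodes must lie above the target, and it replaces all the known ancestors above it.

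For negative facts, we choose one witness for each fact that is still needed, and ask a question that halves the witnesses. If most facts survived many such questions, the discarded regions and the blocks would form a dense minor. Appendix B gives the proof.

### 3.3. PTAS

There are only $n^{O(\ell)}$ simple sets, so dynamic programming finds the best simple tree (Appendix C).

**Theorem 3.** *On $g$ hierarchies of minor density at most $d$, both versions of MDT can be approximated within $1+\epsilon$ using $n^{O(gd^{10}/\epsilon)}$ arithmetic operations.*

The algorithm needs the number $d$, but no embedding or decomposition of the hierarchy. A minor-closed class other than the class of all graphs excludes some $K_h$. Theorems 1 and 3 therefore give a dichotomy.

**Corollary 1.** *Assume FPT $\neq$ W[1], and let $\mathcal G$ be a minor-closed class of graphs. Each version of MDT on hierarchies with underlying graph in $\mathcal G$ has a PTAS if and only if $\mathcal G$ is not the class of all graphs.*

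### 3.4. Yes-or-No Questions

If the out-degree is bounded, a constant number of yes-or-no questions simulates a multiple-choice question, and Theorem 3 carries over (Appendix F). With unbounded degrees, Theorem 2 fails for yes-or-no questions even on a star, whose leaves must be ruled out one at a time. A different method handles bounded treewidth.

**Theorem 4.** *For every fixed $w$, minimizing the expected number of yes-or-no questions on one hierarchy of treewidth at most $w$ admits a PTAS. The degrees and the distribution are arbitrary.*

The algorithm repeatedly finds a nearly cheapest way to reduce the weight of the candidate set by a large constant factor. Appendix D gives the details.

## 4. Learning A-Priori Probabilities

Now suppose that the objects of a sequence $\mathcal O$ arrive one at a time and no distribution is given. Let $\mathsf{offline}^*(\mathcal O)$ be the least total cost of a single decision tree chosen in hindsight. The family of simple trees does not depend on the distribution, so it suffices to learn the best member of this family.

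**Theorem 5.** *Fix $g$, $d$ and $0<\epsilon\le1$. On $g$ hierarchies of minor density at most $d$, a randomized online algorithm achieves, for every sequence $\mathcal O$,*
$$\mathbb E[\mathsf{cost}]\le(1+\epsilon)\,\mathsf{offline}^*(\mathcal O)+O\!\left(\frac{n^2\ln n}{\epsilon}\right).$$
*Its running time is polynomial in $n$ and $|\mathcal O|$.*

This has the same form as the bound of Wu et al. (2016) for one tree. The proof is in Appendix E.

## 5. Related Work

Parameswaran et al. (2011) introduced human-assisted search in a DAG. Tao et al. (2019) and Lu et al. (2023) bounded the worst-case number of questions in terms of the size and out-degree of the hierarchy. Cong et al. (2022) gave an $O(\log n)$ approximation for the expected number of yes-or-no questions. That factor is tight on unrestricted DAGs (Cicalese et al., 2011). Logarithmic factors are also known for arbitrary multiway questions (Gupta et al., 2010; see also Szyfelbein, 2026b). We know of no earlier approximation scheme for planar DAG hierarchies, or even for those of treewidth two.

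**Decision Trees on Trees:** For multiple-choice questions, Wu et al. (2016) gave a fully polynomial scheme. For the closely related search trees on trees, Berendsohn and Kozma (2022) gave a PTAS and Berendsohn (2024) a fully polynomial scheme. For yes-or-no questions, Cicalese et al. (2014) gave a 1.62-approximation and a fully polynomial scheme for bounded degree, and Høgemo (2024) obtained the factor 1.5.

Another extension from trees to graphs lets a question reveal the connected component containing the target (Berendsohn, 2024; Szyfelbein, 2026a). A question about descendants does not provide that information.

**Techniques:** Inserting occasional questions to keep the candidate set simple is the idea of the $k$-cut trees of Berendsohn and Kozma (2022). They use the fact that one question separates a tree. Our Lemmas 1 and 2 replace this step in hierarchies that have no small separators.

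The crossing argument in Proposition 1 follows Biswal et al. (2010). For planar graphs, the directed path separators of Thorup (2004) are a related tool. Proposition 2 is a known type of bound (Chepoi et al., 2007; Le & Wulff-Nilsen, 2024), and combining duality with nets follows Alon and Kleitman (1992). Theorem 4 uses shifting (Baker, 1994), and Theorem 1 uses linear secret sharing (Karchmer & Wigderson, 1993).

**Learning and Prediction:** Theorem 5 runs Hedge (Freund & Schapire, 1997) over the solutions of a dynamic program, as in Rahmanian and Warmuth (2017).

## 6. Future Work

We do not know whether yes-or-no questions admit a PTAS on planar hierarchies of unbounded degree. It is also open whether $1/\epsilon$ can be removed from the exponent in Theorem 3. Finally, our expected-cost results use the rule that workers pick the first applicable option. It would be useful to handle workers who choose among the applicable options at random.

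## A. Hardness

### A.1. Preliminaries

We use two published results.

**Gap decoding** (Bhattacharyya et al., 2021). The input consists of vectors $v_1,\dots,v_N,y\in\mathbb F_2^m$ and a parameter $\kappa\ge1$. For every constant integer $\gamma\ge1$, it is W[1]-hard to distinguish the following cases:

- YES: $y$ is a sum of at most $\kappa$ of the $v_i$.
- NO: $y$ is not a sum of at most $\gamma\kappa$ of the $v_i$.

**Small-bias sets** (Alon et al., 1992). In time polynomial in $L/\beta$, one can construct a multiset $\Omega\subseteq\mathbb F_2^L$ on which every nontrivial character has average at most $\beta$ in absolute value.

The Fourier coefficients of the indicator of an affine subspace have absolute values summing to 1. Hence the probability of an affine subspace under $\Omega$ is within $\beta$ of its probability under the uniform distribution.

### A.2. Input Hierarchy Construction

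Put $T=\gamma\kappa$, $b=3T+2$ and $\beta=2^{-b(T+1)}$. Let $\Omega$ be a multiset of $b\times m$ binary matrices with bias $\beta$. Create one leaf for each $R\in\Omega$. Call $Rv_i$ the *$i$-th share* of this leaf, and $Ry$ its *key*.

A *fan* from a node to a set is an out-tree from that node to the members of the set. Its intermediate nodes are new, and its out-degree is at most two. We add the following nodes.

- For each $i$, a *share node* has one child for each value taken by the $i$-th share. That child has a fan to the leaves with this value.
- For each value taken by the key, a *key node* has as its children all leaves with this key.
- The root has a fan to all share nodes and key nodes.

The construction takes time $2^{O(T^2)}\mathrm{poly}(N,m)$. When the target is a leaf, a question at a share node reveals exactly that share. A question at a key node names the target if the key is right, and returns "none of the above" otherwise. Every other question has at most three possible answers on the leaves. We call those questions *small*.

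### A.3. Proof of Theorem 1

In the YES case, ask for at most $\kappa$ shares whose sum is the key, and then ask at the key node. This identifies every leaf with at most $\kappa+1$ questions.

In the NO case, suppose a decision tree identifies a fraction $\theta$ of the leaves within $T$ questions. We build a predictor for the key that reads at most $T$ shares and nothing else.

The predictor picks $J\in\{1,\dots,T+1\}$ uniformly and follows the tree for $J-1$ questions. It answers share questions truthfully, small questions by a uniform guess among their possible answers, and key questions by "none of the above". If it then stands at a key question, it outputs that key. If it has identified a leaf, it outputs the key of that leaf. Otherwise it gives up.

Fix a leaf that is identified within $T$ questions. Let $J^*$ be the position of the first question at its own key node, or its depth plus one if there is no such question. With probability at least $3^{-T}/(T+1)$, we have $J=J^*$ and all guesses are correct. The predictor therefore succeeds with probability at least $\theta\,3^{-T}/(T+1)$.

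Now fix the predictor's coins. It has at most $2^{bT}$ transcripts. For each one, the matrices that produce it and have the predicted key form an affine subspace or the empty set. The vector $y$ is outside the span of any $T$ of the $v_i$. So for a uniformly random matrix, the key is uniform and independent of the shares read, and these events have total probability at most $2^{-b}$. Under $\Omega$, their total probability is at most $2^{-b}+2^{bT}\beta=2^{1-b}$. Hence
$$\theta\le(T+1)\,3^T\,2^{1-b}\le\tfrac12 .$$

Both costs are thus at least $T/2$ in the NO case. The ratio between the two cases is at least $\gamma\kappa/(2\kappa+2)\ge\gamma/4$. Since $\gamma$ is arbitrary, the theorem follows. □

## B. Simple Decision Trees

Throughout B.1 and B.2, $\mathcal H$ has minor density at most $d$. Put $s=2d+1$ and $\eta=s^{-4}$. Lists may contain repetitions, and connectivity refers to the underlying undirected graph.

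### B.1. Key Lemma 1: Positive Facts

**Lemma 1.** *For every list $U$ of $K\ge1$ nodes, there is a set $Z$ of $O(d^6)$ nodes such that each $z\in Z$ is reachable from at least $\eta K$ entries of $U$, and*
$$\bigcap_{u\in U}\mathcal H_u\subseteq\bigcup_{z\in Z}\mathcal H_z .$$

We first prove two propositions. Let $\mathsf{anc}(z)$ be the set of nodes that reach $z$, including $z$.

**Proposition 1.** *Let $\mu$ and $\nu$ be distributions on $V$ such that every node in the support of $\mu$ reaches every node in the support of $\nu$. Then some node $z$ has $\mu(\mathsf{anc}(z))\ge\eta$ and $\nu(\mathcal H_z)\ge\eta$.*

*Proof.* For each $x$, let every other node of $\mathsf{anc}(x)$ choose one child in $\mathsf{anc}(x)$. Following these choices defines a directed path $P(u,x)$ from each $u\in\mathsf{anc}(x)$ to $x$. Two such paths to the same $x$ intersect in a common suffix.

Take any $u_1,\dots,u_s$ in the support of $\mu$ and any $x_1,\dots,x_s$ in the support of $\nu$. Write $P_{ij}=P(u_i,x_j)$. We claim that $P_{ij}$ meets $P_{i'j'}$ for some $i\ne i'$ and $j\ne j'$.

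Suppose not. Let $Q_{ij}$ consist of the nodes of $P_{ij}$ that also lie on some $P_{i'j}$ with $i'\neq i$. It is a suffix of $P_{ij}$ containing $x_j$. Let $R_{ij}$ be the remaining prefix. This prefix contains $u_i$, because $u_i$ lies on $P_{ij'}$ for $j'\ne j$ and so cannot lie on $P_{i'j}$ for $i'\neq i$. The sets
$$A_i=\bigcup_jR_{ij},\qquad B_j=\bigcup_iQ_{ij}$$
are therefore connected, and an edge of $P_{ij}$ joins $A_i$ to $B_j$.

These sets are also pairwise disjoint.

- For $i\ne i'$, the prefixes $R_{ij}$ and $R_{i'j'}$ are disjoint. This holds by assumption if $j\ne j'$, and by definition if $j=j'$.
- A node of $B_j$ lies on two paths $P_{ij}$ and $P_{i'j}$ with $i\ne i'$. By assumption, it lies on no path whose second index differs from $j$. By definition, it lies in no prefix with second index $j$. So it belongs to no other set.

We have found a $K_{s,s}$ minor. It has $2s$ vertices and $s^2>2sd$ edges, a contradiction. This proves the claim.

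Now draw the $u_i$ from $\mu$ and the $x_j$ from $\nu$, all independently. The claim involves at most $s^4/2$ unordered pairs of paths, and each pair consists of two independent copies of the random path $P(u,x)$. Two independent copies therefore meet with probability at least $2\eta$. So there is a fixed directed path $P$ that $P(u,x)$ meets with probability at least $2\eta$.

Whenever they meet, select one common node. Let $z$ be the first node of $P$ such that, with probability at least $\eta$, a node at or before $z$ is selected. Then a node at or after $z$ is also selected with probability at least $\eta$. In the first event $u$ reaches $z$, and in the second $z$ reaches $x$. □

**Proposition 2.** *The set system $\{\mathsf{anc}(x):x\in V\}$ has VC dimension at most $s$.*

*Proof.* Suppose $z_1,\dots,z_r$ are shattered. Define the *pattern* of a node $v$ as $\{a:z_a\text{ reaches }v\}$. Patterns can only grow along edges. Let $A_a$ be the nonempty set of nodes with pattern $\{a\}$. A directed path from $z_a$ to a node of $A_a$ stays in $A_a$. So $A_a$ is connected and contains $z_a$.

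For $a\ne b$, choose a node $v_{ab}$ with pattern $\{a,b\}$ that has no parent with this pattern. Its predecessor on a path from $z_a$ lies in $A_a$, and its predecessor on a path from $z_b$ lies in $A_b$. The nodes $v_{ab}$ are distinct and lie outside all the sets $A_a$. This gives a $K_r$ minor, so $r(r-1)/2\le dr$ and $r\le s$. □

*Proof of Lemma 1.* Let $Y=\bigcap_{u\in U}\mathcal H_u$, which we may assume is nonempty. Let $G$ be the set of nodes reachable from at least $\eta K$ entries of $U$.

Apply Proposition 1 with $\mu$ uniform on the entries of $U$. For every distribution $\nu$ on $Y$, it gives a node $z\in G$ with $\nu(\mathcal H_z)\ge\eta$. By the minimax theorem, some distribution $\lambda$ on $G$ satisfies $\lambda(\mathsf{anc}(x))\ge\eta$ for all $x\in Y$.

The net theorem (Haussler & Welzl, 1987) states that, in a set system of VC dimension at most $s$, some $O((s/\eta)\log(s/\eta))$ points in the support of $\lambda$ meet every set of $\lambda$-measure at least $\eta$. By Proposition 2, we may take these $O(d^6)$ points as $Z$. □

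### B.2. Key Lemma 2: Negative Facts

**Lemma 2.** *Let $t=32d+5$. Let $\mathcal N$ be a list of $K\ge t$ blocks, none of which contains the target. With at most $t$ adaptive questions, we can find a sublist $\mathcal N'$ of at most $3K/4$ blocks with the following property. Every node that is consistent with the new answers and avoids the blocks of $\mathcal N'$ avoids all blocks of $\mathcal N$.*

*Proof.* Call a set *closed* if it contains all descendants of its members. Blocks are closed. A *piece with top $\rho$* is a nonempty set $\mathcal H_\rho\setminus S$, where $S$ is closed. Every directed path from $\rho$ to a node of the piece stays inside the piece. In particular, pieces are connected.

**The procedure.** We maintain a piece $P$ containing all nodes consistent with the new answers. We also maintain a sublist of $\mathcal N$ whose union agrees with that of $\mathcal N$ inside $P$. Initially $P=V$ and the sublist is $\mathcal N$.

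At step $j$, shrink the current sublist to a minimal one, $\mathcal N_j$, with the same union inside $P$. If $|\mathcal N_j|\le3K/4$, return it.

Otherwise, by minimality, each $F\in\mathcal N_j$ has a *witness*: a node of $P\cap F$ lying in no other block of $\mathcal N_j$. Choose one witness per block. Call a node *heavy* if it reaches more than half of the witnesses. The top of $P$ is heavy. Descend from it to a heavy node $u$ with no heavy child, and ask the question at $u$.

- If the answer is "$u$ itself", only the target is consistent with it. Return the empty list.
- If the answer is "none of the above", put $W_j=P\cap\mathcal H_u$ and replace $P$ by $P\setminus\mathcal H_u$.
- If the answer is a child $v$, put $W_j=P\setminus\mathcal H_v$ and replace $P$ by $P\cap\mathcal H_v$.

In the last two cases, the new $P$ is a piece and both invariants persist. The discarded set $W_j$ is a piece containing at least half of the witnesses of step $j$. The sets $W_j$ are pairwise disjoint.

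It remains to show that $W_1,\dots,W_t$ cannot all be defined. Suppose they are, and let $\mathcal M=\mathcal N_t$. Then $|\mathcal M|>3K/4$. Call $F\in\mathcal M$ *incident* to $j$ if its witness of step $j$ lies in $W_j$. At most $|\mathcal N_j|/2\le K/2$ witnesses lie outside $W_j$, so more than $K/4$ blocks of $\mathcal M$ are incident to $j$. Since $\mathcal M\subseteq\mathcal N_j$, each of their witnesses lies in only one block of $\mathcal M$.

**Connected sets for the pieces.** Let $W_j^\circ=W_j\setminus\bigcup\mathcal M$. If the top of $W_j$ lay in a block of $\mathcal M$, then all of $W_j$ would, and only that block could be incident to $j$. Hence $W_j^\circ$ is a piece with the same top, and it is connected.

**Connected sets for the blocks.** For $F\in\mathcal M$, let $a_F$ be its anchor. Let $F^\circ$ be the part of $F$ lying in no other block of $\mathcal M$. It is nonempty.

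Every $y\in F^\circ$ is reached from $a_F$ by a path lying in $F$, except possibly for its first node. This path avoids the other blocks, because they are closed and miss $y$. So $F^\circ\cup\{a_F\}$ is connected.

These sets are pairwise disjoint. Indeed, no block of $\mathcal M$ contains another. Blocks with a common anchor are nested, so the anchors are distinct. Moreover, $a_F\in F'$ would imply $F\subseteq F'$.

**Edges.** Let $F$ be incident to $j$. Take a directed path from the top of $W_j$ to the witness of $F$. It stays in $W_j$ and avoids every other block of $\mathcal M$. It starts in $W_j^\circ$ and ends in $F^\circ$, so it contains an edge between these two sets.

**The minor.** The two families of connected sets can overlap only when an anchor $a_F$ lies in some $W_j^\circ$. For each $F$, this happens for at most one $j$. Thus more than $tK/4-K$ incident pairs $(F,j)$ have $a_F\notin W_j^\circ$.

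Keep each $W_j^\circ$ independently with probability $1/2$. Keep $F^\circ\cup\{a_F\}$ if $a_F$ lies in no kept piece. The kept sets are disjoint. For each pair just counted, both of its sets are kept with probability at least $1/4$. Some outcome therefore yields a minor with more than
$$\frac{(t-4)K}{16}>2dK$$
edges and at most $t+K\le2K$ vertices. This contradicts the density bound. □

### B.3. Proof of Theorem 2

Let $c=O(d^6)$ be an upper bound on both $|Z|$ in Lemma 1 and $t$ in Lemma 2. Put $K=\lceil4c/(\eta\epsilon)\rceil$.

The new strategy follows $\mathcal D$. For each hierarchy it keeps a list of positive facts and a list of negative facts, and it appends the facts given by every answer. Before each question of $\mathcal D$, while some list has at least $K$ entries, it performs a *cleanup* on $K$ of those entries.

- **Positive entries.** Apply Lemma 1 to their nodes, and ask the question at every $z\in Z$. Some $z$ reaches the target. Its answer contributes a positive fact $\mathcal H_v$ with $\mathcal H_v\subseteq\mathcal H_z$. This fact implies at least $\eta K$ of the old entries, and we delete them.
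- **Negative entries.** Apply Lemma 2 and delete the old entries outside $\mathcal N'$. There are at least $K/4\ge\eta K$ of them.

In both cases the deleted entries follow from those that remain. So the lists always describe exactly the targets consistent with all answers received.

A cleanup asks at most $c$ questions and appends at most $2c$ entries. It therefore reduces the total length of the lists by at least $\eta K-2c\ge2c/\epsilon$. A question of $\mathcal D$ increases the total length by at most 2. Hence on target $x$ there are at most $\epsilon\,\mathsf{dep}_{\mathcal D}(x)/c$ cleanups, which ask at most $\epsilon\,\mathsf{dep}_{\mathcal D}(x)$ questions in all.

Just before a question of $\mathcal D$, each list has fewer than $K$ entries. Just after it, the total length is at most $2gK$. A cleanup raises the total temporarily by at most $2c$ and ends by lowering it. Every candidate set is thus $\ell$-simple for $\ell=2gK+2c=O(gd^{10}/\epsilon)$. Deleting questions that do not split their candidate set preserves both conclusions. □

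## C. PTAS

*Proof of Theorem 3.* Take $\ell$ from Theorem 2, and list the $n^{O(\ell)}$ nonempty $\ell$-simple sets. For such a set $C$ and a question $q$, let $\Phi_C(q)$ be the partition of $C$ by the answer to $q$. Call $q$ *admissible* for $C$ if this partition has at least two parts and all parts are $\ell$-simple.

Set $\mathrm{OPT}(C)=0$ for singletons. For the other sets, in order of increasing size, compute
$$\mathrm{OPT}(C)=\Pr(C)+\min_{q\text{ admissible}}\ \sum_{C'\in\Phi_C(q)}\mathrm{OPT}(C'),$$
where an empty minimum is $\infty$. By induction, $\mathrm{OPT}(X)$ is the least expected cost of an $\ell$-simple tree, and the minimizers give such a tree. By Theorem 2, it is within $1+\epsilon$ of the optimum.

For the worst-case cost, replace $\Pr(C)$ by 1 and the sum by a maximum. □

## D. Yes-or-No Questions

In this appendix all questions are yes-or-no, the treewidth is at most $w$, and $0<\epsilon\le1$ is fixed.

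Replace the probabilities by integer weights $\omega(x)=\lfloor n^2\Pr(x)/\epsilon\rfloor$, with total $W$. After rescaling, this changes the expected cost of any decision tree by at most $\epsilon$. Since the optimum is at least 1, it suffices to approximate
$$\mathsf{cost}(\mathcal D)=\sum_{v\text{ internal}}\omega(C_v).$$
Let $\mathcal D^*$ minimize this cost.

### D.1. Reducing the Weight by a Constant Factor

A *$b$-reduction* of $C\subseteq X$ is a partial decision tree on $C$ in which every leaf has a single candidate or has weight at most $b$. Its cost is defined by the same sum.

**Lemma 3.** *Fix $w$, $L$ and $\epsilon$. If $\omega(C)\le2^Lb$, a $b$-reduction of $C$ with cost within $1+\epsilon$ of the minimum can be found in polynomial time.*

*Proof.* A *run* is a set of questions, each with an expected answer. Its questions are asked until one gives an unexpected answer, in which case the target *drops out*. A *skeleton* is a tree whose internal nodes are single questions, with two children, or runs, with one child for the targets that do not drop out.

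A skeleton is *valid* if each run drops weight at most $b$, and each leaf has at most one candidate or weight at most $b$. The *charge* of a skeleton node is its number of questions times the weight entering it. A valid skeleton defines a $b$-reduction whose cost is at most the total charge.

Take an optimal $b$-reduction. We may assume that all its internal nodes have weight greater than $b$. Call an internal node *major* if both children have weight greater than $\epsilon b/2$. The major nodes are the branching nodes of the subtree formed by nodes of weight greater than $\epsilon b/2$. That subtree has at most $2^{L+1}/\epsilon$ leaves, so there are at most that many major nodes.

Every other internal node has a leaf child of weight at most $\epsilon b/2$, which we regard as dropping out. These nodes form $O(2^L/\epsilon)$ paths. Cut each path greedily into runs that drop weight at most $\epsilon b$. All but the last run of a path drop more than $\epsilon b/2$. This gives a valid skeleton with $O(2^L/\epsilon)$ nodes.

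If a question in a run was originally asked at weight $a>b$, the weight entering that run is at most $a+\epsilon b\le(1+\epsilon)a$. So the total charge is within $1+\epsilon$ of the optimal cost.

It remains to optimize over skeletons of this constant size. We use the following result of Arnborg et al. (1991). Fix a monadic second-order formula with free set variables. On labeled digraphs of bounded treewidth with polynomially bounded integer weights, one can find in polynomial time sets that satisfy the formula and have prescribed sizes and weights, if such sets exist.

Fix the shape of the skeleton. A single question is a singleton set of nodes, and a run is two sets of nodes, one for each expected answer. Reachability is expressible in monadic second-order logic. Hence so is the candidate set at each skeleton node, given these sets and a label for $C$.

Validity and charge depend only on the sizes and weights of this constant number of sets. We try all shapes and all of the polynomially many tuples of sizes and weights, and return a valid skeleton of least charge. □

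### D.2. Catching Up with the Optimal Tree

An internal node $v$ of $\mathcal D^*$ *splits* $C$ if its question has both answers on $C\cap C_v$. Let $N(b)$ be the number of internal nodes of $\mathcal D^*$ with $\omega(C_v)>b$. Let $W(b)$ be the total weight of the targets whose own weight is at most $b$.

**Lemma 4.** *Let $\mathcal C$ be a family of candidate sets of leaves of a partial decision tree, each of weight at most $b$. There is a constant $c_w$, depending only on $w$, such that*
$$\sum_{C\in\mathcal C}\ \sum_{\substack{v\text{ splits }C\\ \omega(C_v)>b}}\omega(C\cap C_v)\le c_w\bigl(bN(b)+W(b)\bigr).$$

*Proof.* Let $W'\le W(b)$ be the total weight of the sets in $\mathcal C$.

**Regions.** For this construction, give weight zero to all nodes outside these sets. Take a rooted binary tree decomposition of width at most $w$, and assign each node of $\mathcal H$ to its highest bag.

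Working upward, mark a bag when the weight assigned to it and to the unmarked components directly below it exceeds $b$. This marks at most $W'/b$ bags. Close the marked set under lowest common ancestors, which at most doubles it. Each component of unmarked bags then has weight at most $b$ and is adjacent to at most two marked bags.

A *region* $R$ is the set of nodes assigned to one marked bag or to one unmarked component. There are at most $1+6W'/b$ regions, each of weight at most $(w+1)b$. Let $S_R$ be the marked bag itself in the first case, and the union of the adjacent marked bags in the second. Then $|S_R|\le2w+2$, and every edge between $R$ and its complement has an endpoint in $S_R$.

The *$R$-type* of a node is the set of nodes of $S_R$ that reach it. There are at most $r=2^{2w+2}$ types. If exactly one of $u$ and $x$ lies in $R$, every path from $u$ to $x$ meets $S_R$. In that case the answer at $u$ on target $x$ is determined by the $R$-type of $x$.

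**Few sets cross a region.** At most $r^2$ sets of $\mathcal C$ meet both $R$ and its complement. Otherwise, two distinct sets $C$ and $C'$ contain nodes $x,x'\in R$ of the same type, respectively, and nodes $y,y'\notin R$ of the same type. At the lowest common ancestor of their leaves, the question $u$ has one answer on all of $C$ and the other on all of $C'$. But $y$ and $y'$ have the same answer if $u\in R$, and $x$ and $x'$ have the same answer if $u\notin R$.

Consequently, the sets of $\mathcal C$ that meet $R$ have total weight at most $\min(W',c'b)$, where $c'=r^2+w+1$.

**Counting.** First consider the pairs $(C,v)$ for which $C$ meets the region containing the node asked at $v$. Each $v$ contributes at most $c'b$, for a total of at most $c'bN(b)$.

For the remaining pairs, let $\rho(C)$ be the number of regions that $C$ meets. Divide $C$ into at most $r\rho(C)$ classes, by region and by type with respect to that region. The question at $v$ is constant on each class. If it splits $C$, either answer eliminates a class that was still present. So each root-to-leaf path of $\mathcal D^*$ has at most $r\rho(C)$ such nodes. These pairs contribute at most
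$$r\sum_{C}\rho(C)\,\omega(C)\le r\Bigl(1+\frac{6W'}b\Bigr)\min(W',c'b)\le r(1+6c')W'. \qquad\square$$

### D.3. Proof of Theorem 4

Let $L=\lceil3c_w/\epsilon\rceil$. For a shift $\sigma\in\{1,\dots,L\}$, define $b_0=W$ and $b_i=W2^{-\sigma-(i-1)L}$ for $i\ge1$.

Start from the single candidate set $X$. At stage $i=0,1,\dots$, every current leaf with more than one candidate has weight at most $b_i$. Extend each such leaf by the $b_{i+1}$-reduction of Lemma 3. After $O(1+\log W)$ stages, all unfinished leaves have weight zero, and we complete them arbitrarily. Return the best tree over all shifts.

To bound the cost of stage $i$, consider the following $b_{i+1}$-reduction of a current set $C$. Follow $\mathcal D^*$ from its root, skip the nodes that do not split $C$, and stop at a leaf or at a node with $\omega(C_v)\le b_{i+1}$.

The current sets are disjoint. So the nodes with $b_{i+1}<\omega(C_v)\le b_i$ contribute at most their own weights, and over all stages these sum to at most $\mathsf{cost}(\mathcal D^*)$. By Lemma 4, the heavier nodes contribute at most $c_w(b_iN(b_i)+W(b_i))$. At stage 0 there are no heavier nodes. The tree for shift $\sigma$ therefore costs at most
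$$(1+\epsilon)\Bigl(\mathsf{cost}(\mathcal D^*)+c_w\sum_{i\ge1}\bigl(b_iN(b_i)+W(b_i)\bigr)\Bigr).$$

As $\sigma$ varies, each value $W2^{-j}$ with $j\ge1$ occurs once among the thresholds. Summing a geometric series for each internal node gives
$$\sum_{j\ge1}W2^{-j}N(W2^{-j})\le2\,\mathsf{cost}(\mathcal D^*).$$
The entropy lower bound for binary decision trees gives
$$\sum_{j\ge1}W(W2^{-j})\le\sum_{x:\,\omega(x)>0}\omega(x)\log_2\frac W{\omega(x)}\le\mathsf{cost}(\mathcal D^*).$$
Some shift thus has cost at most $(1+\epsilon)(1+3c_w/L)\,\mathsf{cost}(\mathcal D^*)\le(1+\epsilon)^2\,\mathsf{cost}(\mathcal D^*)$. Rescaling $\epsilon$ completes the proof. □

## E. Learning Component

*Proof of Theorem 5.* Assume $\epsilon\le1/2$. Take $\ell$ from Theorem 2, and put $\beta=1-\epsilon/n$. For each object, use a random $\ell$-simple tree, drawn with probability proportional to $\beta^{\text{its total cost on the earlier objects}}$.

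To sample it, let $f(C)$ count the earlier objects whose target lies in $C$. Set $Z(C)=1$ for singletons, and otherwise compute
$$Z(C)=\beta^{f(C)}\sum_{q\text{ admissible}}\ \prod_{C'\in\Phi_C(q)}Z(C').$$
At $C$, choose $q$ with probability proportional to its term. For rational $\epsilon$, all these numbers have polynomially many bits.

A tree is determined by its questions in preorder, so there are at most $n^n$ trees. Each costs at most $n$ per object. For $0\le a\le n$, convexity gives $\beta^a\le1-(1-\beta^n)a/n$. So an object with expected cost $\bar a$ multiplies the total weight of all trees by at most $\exp(-(1-\beta^n)\bar a/n)$.

The final total weight is at least $\beta^{A}$, where $A$ is the total cost of the best simple tree. Hence
$$\mathbb E[\mathsf{cost}]\le\frac{n\bigl(A\ln(1/\beta)+n\ln n\bigr)}{1-\beta^n}\le(1+O(\epsilon))A+O\!\left(\frac{n^2\ln n}\epsilon\right).$$
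Theorem 2 gives $A\le(1+\epsilon)\,\mathsf{offline}^*(\mathcal O)$. Rescaling $\epsilon$ completes the proof. □

## F. Extension to Parallelism and Other Questions

**Theorem 6.** *For fixed $g$ and $d$, each of the following problems has a PTAS on $g$ hierarchies of minor density at most $d$.*

*(a) Minimize the expected or worst-case number of phases, when each phase asks at most $k$ questions and $k$ is fixed.*

*(b) Minimize the expected or worst-case number of yes-or-no questions, when the out-degree is at most a fixed $\Delta$.*

*(c) Minimize the worst-case number of multiple-choice questions, when a worker may name any child containing the target, chosen adversarially.*

*Proof.* (a) In B.3, replace $\epsilon$ by $\epsilon/k$. Perform cleanups only between phases, and give each cleanup question its own phase. The number of phases grows by a factor of at most $1+\epsilon$, and the lists have at most $2gK+2k+2c$ entries. In Appendix C, minimize over sets of at most $k$ questions.

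(b) The yes-or-no answers at a node and at all its children determine the multiple-choice answer. Each yes-or-no answer is one fact. So B.3 applies with $c$ replaced by $(\Delta+1)c$, and Appendix C applies with yes-or-no questions.

(c) An answer naming a child $v$ now gives only the positive fact $\mathcal H_v$. Both cleanups use only this fact from such an answer, and Lemma 2 holds whichever child is named. So B.3 applies to every play of the game.

The candidate sets for different answers may now overlap. A question with an answer that leaves the candidate set unchanged can be replaced by the strategy that follows that answer. We may therefore call a question admissible when all its nonempty outcomes are proper $\ell$-simple subsets. The worst-case recurrence of Appendix C then applies. □
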